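# Short RLT Derivations of Nearly Exact Valid Inequalities for Fixed-Charge Problems under Nested Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed 0-1 sets in which $n$ flows carry fixed charges and obey a laminar system of constraints. These sets include single item lot-sizing with arbitrary capacities. Take any valid inequality with nonnegative fixed-charge coefficients, and multiply only those coefficients by $1+\varepsilon$. We prove that the resulting inequality can be derived by $n^{O(1/\varepsilon)}$ single-variable steps of the Reformulation-Linearization Technique (RLT). For rational data and fixed $\varepsilon$, a derivation can be computed in polynomial time. A single RLT round with $n^{O(\varepsilon^{-1}\log n)}$ product factors also suffices. For a chain of upper bounds, the submodular inequalities can be derived exactly with $O(n^2)$ steps or factors. We also show that a single round may need factors of degree $n-1$, and a number of factors exponential in $1/\varepsilon$.

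**Keywords:** fixed-charge problems, capacitated lot-sizing, reformulation-linearization technique, lift-and-project cuts, convex hull

Fixed charges arise in production, location and network models whenever an activity must be paid for before it is used. The linear relaxations of such models are weak, and many classes of cuts have been developed to tighten them. They include the flow covers of Padberg, van Roy, and Wolsey (1985), the $(\ell,S)$ inequalities of Barany, van Roy, and Wolsey (1984), the submodular inequalities of Wolsey (1989), and the bottleneck covers of Atamtürk and Muñoz (2004).

Glover and Sherali (2005) recovered special cases of these classes by the RLT of Sherali and Adams (1994), and asked whether it could generate the classes in general. The last level of the RLT hierarchy gives the convex hull, so the substance of the question is whether the derivations can be short. We show that short derivations exist for all valid inequalities, if an arbitrarily small loss in the fixed-charge coefficients is accepted.

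To state the results, let $n\ge2$, and let $\mathcal L$ be a laminar family of subsets of $\{1,\dots,n\}$, each having at least two elements. Laminar means that any two members are nested or disjoint. Let $X$ be the set of all $(x,y)$ satisfying

$$0\le x_j\le\alpha_jy_j,\quad \forall j=1,\dots,n, \tag{1a}$$

$$\lambda_A\le\sum_{j\in A}a_jx_j\le\beta_A,\quad \forall A\in\mathcal L, \tag{1b}$$

$$y\in\{0,1\}^n. \tag{1c}$$

Here $\alpha_j>0$ and $a_j=\pm1$; other nonzero $a_j$ can be removed by scaling $x_j$. We assume $X\neq\emptyset$, call the indices $j$ *items*, and write $P$ for the relaxation with $0\le y\le1$.

The set $X_n$ of Glover and Sherali is the case in which (1b) reads

$$\sum_{j=1}^kx_j\le\beta_k,\quad \forall k=2,\dots,n, \tag{2}$$

with $\beta_2\le\dots\le\beta_n$. It is the capacitated lot-sizing set with time reversed, and the slacks are the inventories. The form (1) also covers a prescribed initial inventory, inventory bounds, single nodes with inflows and outflows, and hierarchies of capacities.

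We use two notions of derivation.

* A *sequential derivation* starts from the constraints of $P$ and may take linear consequences freely. A *step* takes two available inequalities $g_0\ge0$ and $g_1\ge0$ that differ only in their constants and in the coefficient of one variable $y_j$. It adds
$$(1-y_j)g_0+y_jg_1\ge0, \tag{3}$$
which is linear once $y_j^2$ is replaced by $y_j$. This is a lift-and-project cut in the sense of Balas, Ceria, and Cornuéjols (1993).
* A *one-round derivation* of $g\ge0$ with $N$ factors is an identity $g=\sum_{i=1}^N\Phi_ig_i$ on $\mathbb R^n\times\{0,1\}^n$. Each *factor* $\Phi_i$ is a product of terms $y_j$ and $1-y_j$, and each $g_i$ is affine and nonnegative on $P$. Level $d$ of the RLT hierarchy allows all factors of degree at most $d$.

Raising a variable $y_j$ to one preserves feasibility. Hence every valid inequality follows from $y\le1$ and a valid inequality of the form

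$$r\cdot x\le\gamma+q\cdot y,\qquad q\ge0. \tag{4}$$

Our main result, Proposition 5, derives (4) with $q$ replaced by $(1+\varepsilon)q$ in $n^{O(1/\varepsilon)}$ steps. The vector $r$ and the constant $\gamma$ are unchanged, and the bound does not depend on the magnitudes of the data. In particular, lift-and-project cuts give a polynomial-time approximation scheme for the optimal value of capacitated lot-sizing with nonnegative costs.

The earlier guarantees are of three kinds. Special-purpose cuts give a factor of 2 for minimum knapsack (Carr et al., 2000) and for capacitated lot-sizing (Carnes and Shmoys, 2015). Extended formulations give a factor of $1+\varepsilon$ for minimum knapsack when they may depend on the costs (Bienstock and McClosky, 2012), and $2+\varepsilon$ in quasi-polynomial size when they may not (Bazzi et al., 2016). Dynamic programming gives a fully polynomial scheme for lot-sizing (van Hoesel and Wagelmans, 2001), but no derivation of cuts.

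For general-purpose methods, the known results are mostly negative. Minimum knapsack keeps an unbounded gap under high levels of the Lasserre hierarchy (Kurpisz, Leppänen, and Mastrolilli, 2017) and under Chvátal-Gomory closures of fixed rank (Faenza et al., 2018). Branch-and-bound can need exponentially many nodes on lot-sizing (Dey and Shah, 2022), and lift-and-project proofs can be exponentially long on general 0-1 programs (Dash, 2005). Exact extended formulations of knapsack polytopes, which occur as faces of $\operatorname{conv}(X_n)$, can require size $2^{\Omega(n)}$ (Pelleriti and Pokutta, 2026). The closest positive results are those of Bienstock and Zuckerberg (2004) and Mastrolilli (2017), who use few products of high degree to obtain set covering inequalities of bounded pitch.

Section 1 gives exact derivations of the submodular inequalities for $X_n$. Section 2 shows that a problem can be separated by a linear price at a loss of two fixed charges, and Section 3 shows that polynomially many prices suffice. Section 4 combines these facts in an inductive process. Section 5 gives lower bounds for one-round derivations.

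## 1. Exact derivations of the submodular inequalities

Consider $X_n$, and put $\beta_0=0$ and $\beta_1=\beta_2$. For a set $A$ of items, define

$$m_k(A)=\beta_k+\sum_{j\in A,\ j>k}\alpha_j,\qquad f(A)=\min_{0\le k\le n}m_k(A).$$

Thus $f(A)$ is the maximum flow through $A$. For $S\subseteq T\subseteq\{1,\dots,n\}$, the submodular inequality (Nemhauser and Wolsey, 1981; Wolsey, 1989) is

$$\sum_{j\in T}x_j\le f(S)+\sum_{j\in T\setminus S}[f(S+j)-f(S)]y_j-\sum_{j\in S}[f(T)-f(T-j)](1-y_j). \tag{5}$$

The choice $S=T$ gives the unlifted flow covers when one constraint of (2) is retained, and the bottleneck covers in general; see also Atamtürk, Küçükyavuz, and Tezel (2017). With large capacities, $S=\{1,\dots,\ell\}$ gives the $(\ell,S)$ inequalities.

**Proposition 1.** For $X_n$, inequality (5) has a sequential derivation with at most $(n/2+1)^2$ steps, and a one-round derivation with at most that many factors.

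*Proof.* For each $k$, the constraints of $P$ imply

$$\sum_{j\in T}x_j\le\beta_k+\sum_{j\in T,\ j>k}\alpha_jy_j. \tag{6}$$

Comparing the coefficients of each $\alpha_j$ shows that

$$m_{\max(k,l)}(A\cup B)+m_{\min(k,l)}(A\cap B)\le m_k(A)+m_l(B). \tag{7}$$

Let the index $k_0$ attain $f(S)$. Let $k_j$ attain $f(S+j)$ for $j\in T\setminus S$, and $f(T-j)$ for $j\in S$. Given a binary $y$, start from $(A,k)=(S,k_0)$ and proceed as follows.

First add each $j\in T\setminus S$ with $y_j=1$, replacing $k$ by $\max(k,k_j)$. By (7) with $B=S+j$, this raises $m_k(A)$ by at most $f(S+j)-f(S)$. Then delete each $j\in S$ with $y_j=0$, replacing $k$ by $\min(k,k_j)$. By (7) with $B=T-j$, this lowers $m_k(A)$ by at least $f(T)-f(T-j)$. For the final $k$, the right-hand side of (6) at $y$ is therefore at most that of (5).

The final $k$ is determined by a small decision tree. Query $T\setminus S$ in order of decreasing $k_j$ until a one is found, and then query $S$ in order of increasing $k_j$ until a zero is found. There are $(|T\setminus S|+1)(|S|+1)\le(n/2+1)^2$ leaves. Each leaf is a face of the $y$-cube. The comparison of the right-hand sides holds at the vertices of this face, and hence throughout it.

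Write (5) as $g\ge0$. For a node $u$ of the decision tree, let $D_u$ be the sum of $y_j$ over the variables fixed to zero and of $1-y_j$ over those fixed to one. At a leaf, $g\ge0$ holds on $P\cap\{D_u=0\}$. Checking the vertices of $P$ shows that $g+MD_u\ge0$ holds on all of $P$ when $M$ is large.

One step (3) gives this inequality at a node from those at its children, and at the root it is (5). (Such conversions of trees into cuts are studied by Dash, 2005.) Finally, let $\Phi_u$ be the factor that indicates leaf $u$. Then $g=\sum_u\Phi_u(g+MD_u)$ is a one-round derivation. □

**Example 1.** Take $\alpha=(6,7,8)$ and $(\beta_2,\beta_3)=(10,11)$, as in Glover and Sherali (2005). For $S=T=\{2,3\}$, inequality (5) is

$$x_2+x_3\le4+3y_2+4y_3.$$

It cuts off $x=(0,7,3)$, $y=(0,1,3/8)$. This point belongs to the set $Z_3'$ in their Example 2, so that set is larger than $\operatorname{conv}(X_3)$, contrary to what is stated there.

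## 2. Separating the problem by a linear price

We now return to the general set $X$ and fix a valid inequality (4). We may assume that $\gamma=\max_X(r\cdot x-q\cdot y)$. Number the items so that $q_1\ge\dots\ge q_n$, let $n'$ be the number of positive $q_j$, and put $q_0=q_1$.

By adding redundant constraints, arrange that $\mathcal L$ contains $\{1,\dots,n\}$ and that each member is the disjoint union of two sets, each a member or a singleton. Form a tree with one node for each $A\in\mathcal L$. One edge leaves this node and carries a flow $z_A\in[\lambda_A,\beta_A]$. Two edges enter it from its two parts, where a singleton $\{j\}$ supplies an *item edge* carrying $z_j=a_jx_j$. The item edges and the edge leaving the root have only one endpoint. The constraints (1b) say that flow is conserved at every node.

A *piece* $K$ is a connected set of nodes, together with all incident edges. An edge is *inner* if it has two endpoints in $K$, and *outer* otherwise. The *boundary* $\partial K$ consists of the outer edges that lead to other nodes. For $g\in\partial K$, let $z_g^K=\pm z_g$ be the flow on $g$ directed into $K$.

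A *state* is a triple $\omega=(K,\ell,O)$, where $0\le\ell\le n'$ and $O$ is a set of items $j\le\ell$ of $K$. The items in $O$ are *open*, the other items $j\le\ell$ of $K$ are *closed*, and the items $j>\ell$ of $K$ are *undecided*. We write $\theta=q_\ell$, which bounds the charge of every undecided item.

A *plan* for $\omega$ assigns flows to the edges of $K$ within their bounds, with $0\le x_j\le\alpha_j$, and $x_j=0$ for closed items. It need not conserve flow. Let $e_v$ be its imbalance at node $v$. At *prices* $\pi\in[-H,H]^{\partial K}$, the value of the plan is

$$\sum_{j\in K}r_jx_j-\sum_{\substack{j\text{ undecided}\\x_j>0}}q_j-H\sum_{v\in K}|e_v|+\sum_{g\in\partial K}\pi_gz_g^K. \tag{8}$$

Let $V_\omega(\pi)$ be the maximum value.

Suppose that we fix which undecided items are paid for, and set the others to zero. Maximizing (8) is then a linear network flow problem. Its network joins all outer edges to one additional *hub* node, and has two hub arcs at each $v$ for the positive and negative parts of $e_v$. We call a choice of paid items together with a vertex of this flow polyhedron an *extreme plan*. There are finitely many extreme plans, they do not depend on $\pi$ or $H$, and one of them attains $V_\omega(\pi)$.

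The initial state $\omega_0$ consists of the whole tree with $\ell=0$, and has no boundary. Its extreme plans that use no imbalance arc are points of $X$. We may therefore fix $H\ge\max\{1,|r_1|,\dots,|r_n|\}$ so large that

$$V_{\omega_0}=\gamma. \tag{9}$$

For integer data the extreme plans are integral, and $H=1+2\sum_j|r_j|\alpha_j+\sum_jq_j$ suffices.

**Proposition 2.** Fix a state, its prices, and a boundary edge $m$. For $s\in[\lambda_m,\beta_m]$, let $\varphi(s)$ be the best value of a plan with $z_m=s$, and let $\hat\varphi$ be the concave envelope of $\varphi$. Then $\hat\varphi\le\varphi+\theta$.

*Proof.* The function $\varphi$ is a maximum of finitely many piecewise linear concave functions on the whole interval, so it is continuous. We first show that

$$2\varphi\big((s+s')/2\big)\ge\varphi(s)+\varphi(s')-\theta. \tag{10}$$

Let $z$ and $z'$ be optimal plans for $s$ and $s'$, with imbalances $e$ and $e'$. We choose numbers $\tau_g,\tau_v\in[0,1]$, with $\tau_m=1/2$, such that the flows $z_g+\tau_g(z'_g-z_g)$ have the imbalances $e_v+\tau_v(e'_v-e_v)$.

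Walk into $K$ from $m$. Suppose that we reach a node $v$ along an edge $g$, and let $h$ and $h'$ be its other edges. The requirement at $v$ is one linear equation in $(\tau_h,\tau_{h'},\tau_v)\in[0,1]^3$. It holds when all three entries equal $\tau_g$, so it also has a solution with at most one fractional entry. If an edge receives the value 0 or 1, give that value to all edges and nodes beyond it. If an inner edge receives a fractional value, continue the walk along it. At the end, at most one item edge has a fractional value.

The two plans

$$z_g+\tau_g(z'_g-z_g)\qquad\text{and}\qquad z'_g-\tau_g(z'_g-z_g)$$

respect all bounds and carry $(s+s')/2$ on $m$. Their linear terms in (8) have the same sum as those of $z$ and $z'$. By convexity, their total imbalance penalty is no larger. For every item except possibly one, the two original flows are kept or exchanged. If the flows of the remaining item change, at least one of them was already positive, so at most one new charge is incurred. This proves (10).

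Now let $\psi$ be $\varphi$ minus its chord over an interval $[s,s']$, and let $u$ minimize $\psi$ there. By symmetry, assume that $u$ lies in the left half. Then (10) gives

$$2\psi(u)\ge\psi(s)+\psi(2u-s)-\theta\ge\psi(u)-\theta.$$

Hence $\psi\ge-\theta$. Since $\hat\varphi$ is the supremum of the chords, the result follows. □

**Proposition 3.** Cutting an inner edge $m$ divides a state $\omega$ into two states $\omega_1$ and $\omega_2$ with the same $\ell$. For any prices $\pi$ of $\omega$, there is a price $w\in[-H,H]$ on $m$ such that

$$V_{\omega_1}(\pi,w)+V_{\omega_2}(\pi,w)\le V_\omega(\pi)+2\theta,$$

where each part inherits the prices on its old boundary edges.

*Proof.* Let $m$ be directed from the first part to the second. Let $\varphi_1$ and $\varphi_2$ be the functions of Proposition 2 with price zero on $m$. By the minimax theorem, the minimum over $w$ of the left-hand side is

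$$\min_{|w|\le H}\max_{s,s'}\,[\hat\varphi_1(s)+\hat\varphi_2(s')+w(s'-s)]
=\max_{s,s'}\,[\hat\varphi_1(s)+\hat\varphi_2(s')-H|s-s'|].$$

Plans attaining $\varphi_1(s)$ and $\varphi_2(s')$ can be joined by setting $z_m=s$, which changes one imbalance by $|s-s'|$. Thus $\varphi_1(s)+\varphi_2(s')-H|s-s'|\le V_\omega(\pi)$. Apply Proposition 2 to both parts. □

**Remark 1 (Related ideas).** Proposition 2 is a relative of the $K$-convexity of Scarf (1960), and Proposition 3 is a duality gap estimate in the spirit of Aubin and Ekeland (1976). The passage from midpoints to chords is classical; see Ng and Nikodem (1993). What we need here is that the loss is independent of the size of the piece and involves only the undecided charges.

## 3. A polynomial set of prices

The price in Proposition 3 depends on all earlier decisions. To reuse inequalities, we need a short list of prices that serves every state.

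**Proposition 4.** For each $h\le3$, there is a set $\Pi_h\subseteq[-H,H]^h$ of size $n^{O(1)}$ with the following property. For every state $\omega$ with $h$ boundary edges, every price vector $\pi$ is a convex combination $\sum_{p\in\Pi_h}\mu_pp$ such that

$$\sum_p\mu_pV_\omega(p)\le V_\omega(\pi)+\theta. \tag{11}$$

For integer data of encoding length $L$, a set with this property can be computed in time $(nL)^{O(1)}$.

*Proof.* The case $h=0$ is trivial. Let $C=\{0,\pm H,a_1r_1,\dots,a_nr_n\}$. Divide the cube by the hyperplanes $\pi_g=c$, for $c\in C$, and $\pi_g=\pi_{g'}$. Triangulate the cells without adding vertices. This gives $O(n^3)$ simplices, whose corners have all coordinates in $C$.

Let $V^0_\omega$ be the value function when the undecided charges are waived. Then

$$0\le G:=V^0_\omega-V_\omega\le n\theta.$$

We claim that $V_\omega^0$ is affine on each simplex. It is the value of a network flow problem in which the inner edges have zero profit and form a tree. A simple cycle of nonzero profit therefore uses exactly two hub arcs. Its profit is the difference of two numbers from $C\cup\{\pi_g:g\in\partial K\}$. So a flow that has no profitable residual cycle at an interior point of a cell has none anywhere in that cell, and the claim follows.

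Fix a simplex with corners $c^0,\dots,c^h$ and barycentric coordinates $\xi_i(\pi)$. For an extreme plan $z$, let $D_i(z)\ge0$ be $V^0_\omega(c^i)$ minus the value of $z$ at $c^i$. Then

$$G(\pi)=\min_z\sum_{i=0}^h\xi_i(\pi)D_i(z).$$

Round each positive $D_i(z)$ down to an integer power of $1+1/n$, and call the resulting function $\tilde G$. We have

$$G\ge\tilde G\ge\frac n{n+1}G\ge G-\theta.$$

Let $\Gamma$ contain zero and all the rounded numbers, over all states, corners and extreme plans.

Next, we bound $|\Gamma|$. Each coordinate of an extreme plan is a combination of the edge bounds with coefficients $0,\pm1$. Hence every $D_i(z)$ is an integer combination, with coefficients of size $O(n)$, of the same $O(n^2)$ real numbers. These numbers are the $q_j$ and the products of an element of $C$ with an edge bound.

Suppose that $k$ such combinations are positive, each at most half the preceding one. Their $2^k$ subset sums are distinct, and these sums have coefficients of size $O(nk)$. Thus $2^k\le(nk)^{O(n^2)}$, which gives $k=O(n^2\log n)$. (This is a form of a lemma of Goemans; see Radzik, 1998.) The positive $D_i(z)$ therefore meet only $O(n^2\log n)$ intervals $[2^i,2^{i+1})$, and we may take $|\Gamma|=O(n^3\log n)$.

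Subdivide each simplex by all hyperplanes on which two distinct forms $\sum_i\xi_iD_i$, with coefficients in $\Gamma$, agree. Let $\Pi_h$ be the set of all resulting vertices. Since $h\le3$, its size is polynomial in $n$ and $|\Gamma|$.

The function $\tilde G$ is affine on each new cell. Writing $\pi$ as a convex combination of the vertices of its cell gives

$$\sum_p\mu_pV_\omega(p)\le V^0_\omega(\pi)-\sum_p\mu_p\tilde G(p)=V^0_\omega(\pi)-\tilde G(\pi)\le V_\omega(\pi)+\theta.$$

For integer data, the $D_i(z)$ are integers below an explicit bound of polynomial length. We may then let $\Gamma$ consist of zero and all powers of $1+1/n$ between 1 and this bound. The subdivision can be computed in polynomial time because its dimension is fixed. □

## 4. An inductive process for all valid inequalities

The process decides the items in order of decreasing charge. Each opened item leaves a surplus of $\varepsilon q_j$. Once enough items are open in a piece, their surplus pays for separating it into pieces with fewer open items. Only $O(1/\varepsilon)$ open items ever need to be remembered.

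**Proposition 5.** Let (4) be valid for $X$, and let $0<\varepsilon\le1$. Then the inequality

$$r\cdot x\le\gamma+(1+\varepsilon)\,q\cdot y \tag{12}$$

has

(a) a sequential derivation with $n^{O(1/\varepsilon)}$ steps, and

(b) a one-round derivation with $n^{O(\varepsilon^{-1}\log n)}$ factors.

The implied constants are absolute. If the data, including (4) and $\varepsilon$, are rational with encoding length $L$, then a sequential derivation can be computed in time $n^{O(1/\varepsilon)}L^{O(1)}$.

*Proof.* Put $t=\lceil14/\varepsilon\rceil$. Call a state *admissible* if $|\partial K|\le3$ and $|O|\le3t$. A piece is determined by its boundary and one of its nodes, so there are $n^{O(t)}$ admissible states.

We first describe how to separate a piece. Given $k\ge4$ marked outer edges, some inner edge leaves at most $2k/3$ marks on each side. Otherwise, direct each inner edge toward the side with more than $2k/3$ marks, and each outer edge inward. Some node then has all three edges pointing to it. Each of its three branches has fewer than $k/3$ marks, a contradiction.

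Consider an admissible state with $|O|=3t$, and cut it using $O$ as the marks. At most one part has four boundary edges. If there is such a part, cut it using those four edges as marks. Next, if a part has more than two thirds of the items of $K$, cut it using its items as marks, and repair the boundary in the same way. At most four cuts thus produce at most five parts. Each part has at most three boundary edges, at most $2t$ open items, and at most two thirds of the items of $K$.

For a state $\omega$ and prices $\pi$, define the linear function

$$\Lambda_{\omega,\pi}(x,y)=\sum_{j\in K}r_jx_j+\sum_{g\in\partial K}\pi_gz_g^K-(1+\varepsilon)\sum_{j\text{ undecided}}q_jy_j-2H\sum_{j\text{ closed}}\alpha_jy_j,$$

where now $z_A=\sum_{j\in A}a_jx_j$. For each admissible $\omega$ and each $\pi\in\Pi_{|\partial K|}$, we derive an inequality

$$\Lambda_{\omega,\pi}\le B_\omega(\pi) \tag{13}$$

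whose right-hand side satisfies

$$B_\omega(\pi)\le V_\omega(\pi)+\varepsilon q_\ell\,(|O|-2t)^+. \tag{14}$$

We use induction on $n'-\ell$ plus the number of nodes of $K$.

*Case (i): $\ell=n'$.* Set $B_\omega=V_\omega$. Given $(x,y)\in P$, form a plan by setting the flows of the closed items to zero and keeping all other edge flows. The lost profit and the imbalance penalty total at most

$$\sum_{j\text{ closed}}(|r_j|+H)x_j\le2H\sum_{j\text{ closed}}\alpha_jy_j.$$

All undecided charges are zero, so the plan has value at least $\Lambda_{\omega,\pi}(x,y)$. Hence (13) is valid for $P$.

*Case (ii): $\ell<n'$ and $|O|<3t$.* Let $j=\ell+1$. If $j$ is not an item of $K$, use the inequality of $(K,\ell+1,O)$. It has the same left-hand side and the same value function, and $q_{\ell+1}\le q_\ell$.

Otherwise, let the subscripts 0 and 1 refer to the states $(K,\ell+1,O)$ and $(K,\ell+1,O+j)$, both at prices $\pi$. Their inequalities are

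$$\Lambda_1-2H\alpha_jy_j\le B_0\qquad\text{and}\qquad\Lambda_1\le B_1.$$

One step (3) gives $\Lambda_1\le B_0(1-y_j)+B_1y_j$. Since $\Lambda_{\omega,\pi}=\Lambda_1-(1+\varepsilon)q_jy_j$, we obtain (13) with

$$B_\omega(\pi)=\max\{B_0,\ B_1-(1+\varepsilon)q_j\}.$$

To check (14), note that $V_\omega(\pi)=\max\{V_0,V_1-q_j\}$ and $q_j\le q_\ell$. The required bound on $B_0$ follows directly from the induction hypothesis. For the other term,

$$B_1-(1+\varepsilon)q_j\le V_1-q_j+\varepsilon q_j\big[(|O|+1-2t)^+-1\big]\le V_\omega(\pi)+\varepsilon q_\ell(|O|-2t)^+.$$

*Case (iii): $\ell<n'$ and $|O|=3t$.* Separate $\omega$ into at most five states $\omega_i$ as above. Call price vectors $\pi^i$ for these states *compatible* if they agree with $\pi$ on $\partial K$ and with each other on the cut edges. The terms on the cut edges then cancel, so

$$\sum_i\Lambda_{\omega_i,\pi^i}=\Lambda_{\omega,\pi}.$$

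Consider convex weights $\mu_{ip}$ on the price lists whose averages $\pi^i=\sum_p\mu_{ip}p$ are compatible. Because $\Lambda$ is affine in the prices, the inequalities already derived imply

$$\Lambda_{\omega,\pi}\le\sum_{i,p}\mu_{ip}B_{\omega_i}(p).$$

Minimize the right-hand side over all such weights, which is a linear program. Let $B_\omega(\pi)$ be the minimum, rounded up to a multiple of $\theta=q_\ell>0$.

Applying Proposition 3 at most four times gives compatible prices with $\sum_iV_{\omega_i}(\pi^i)\le V_\omega(\pi)+8\theta$. Proposition 4 supplies weights for them at a further loss of at most $5\theta$. Each $\omega_i$ has at most $2t$ open items, so $B_{\omega_i}\le V_{\omega_i}$ by (14). Including the rounding,

$$B_\omega(\pi)\le V_\omega(\pi)+14\theta\le V_\omega(\pi)+\varepsilon t\theta,$$

which is (14).

At the initial state, (9), (13) and (14) give (12). Each pair $(\omega,\pi)$ requires at most one step, and this proves (a).

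For rational data, scale $x$ and (4) so that their data are integral, and use the computable price lists of Proposition 4. Each $B_\omega(\pi)$ is then found by one comparison or one linear program. It equals a value from Case (i) or a multiple of some $q_\ell$, minus a sum of at most $n$ terms $(1+\varepsilon)q_j$. It is bounded above by (14), and below by evaluating (13) at a point of $X$. All the numbers therefore have polynomial length, and the time bound follows.

For (b), unfold the recursion from $\omega_0$ into a tree. In Case (iii), use the compatible prices from Proposition 3 directly and add the inequalities of the parts. The proof of (14) still applies. Let $g=B-\Lambda$ denote the slack at a state. In Case (ii), for binary $y$,

$$g=(1-y_j)\,[g_0+B-B_0]+y_j\,[g_1+B-B_1+(1+\varepsilon)q_j],$$

and both added constants are nonnegative. In Case (iii), $g$ is the sum of the slacks of the parts. Repeated substitution gives a one-round derivation with at most one factor for each node of the recursion tree. That factor is the product of the decisions leading to the node.

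Between two separations, a node is determined by $\ell$ and at most $3t$ opened items. Each such phase therefore has at most $(n+1)^{3t+1}$ nodes. A separation starts at most five new phases, each with at most two thirds as many items, so a path meets $O(\log n)$ phases. The recursion tree has $n^{O(t\log n)}$ nodes, which proves (b). □

Proposition 5 gives an approximate characterization of the convex hull in which the flows are kept exactly.

**Corollary 1.** Let $Z_\varepsilon$ be the set of points of $P$ that satisfy every inequality derivable within the step bound of Proposition 5(a). Then $\operatorname{conv}(X)\subseteq Z_\varepsilon$. Moreover, if $(x,y)\in Z_\varepsilon$ and $y'_j=\min\{1,(1+\varepsilon)y_j\}$ for all $j$, then $(x,y')\in\operatorname{conv}(X)$.

*Proof.* Every step preserves validity, which gives the inclusion. Let $J=\{j:y'_j=1\}$, and let (4) be valid. Replacing its terms $q_jy_j$, for $j\in J$, by the constants $q_j$ preserves validity. Proposition 5, applied to the new inequality, gives $r\cdot x\le\gamma+q\cdot y'$. The valid inequalities (4) and the bounds $y\le1$ describe $\operatorname{conv}(X)$. □

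**Corollary 2.** Consider minimizing $c(x)+b\cdot y$ over $X$, where $c$ is affine, $b\ge0$, and the data are rational. For fixed rational $\varepsilon\in(0,1]$, one can compute in polynomial time a sequence of lift-and-project cuts that raises the linear programming bound to at least

$$\min_{(x,y)\in X}\Big\{c(x)+\frac{b\cdot y}{1+\varepsilon}\Big\}.$$

If $c\ge0$ on $X$, this bound is at least the optimal value divided by $1+\varepsilon$.

*Proof.* Apply Proposition 5 with $q=b/(1+\varepsilon)$ and with $-r$ equal to the linear part of $c$. The computation does not require $\gamma$ to be known. □

The last assertion covers capacitated lot-sizing with nonnegative production, holding and setup costs, with or without inventory bounds. It also covers minimum knapsack, by prescribing the total flow and taking $c=0$.

## 5. Limits of one-round derivations

The factors in Proposition 5(b) have high degree. This is unavoidable even for the inequalities (5), and even if a large loss is accepted. The following instance adapts the knapsack example of Kurpisz, Leppänen, and Mastrolilli (2017).

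**Proposition 6.** Let $\rho\ge1$ and $\eta=1/(n\rho)$. Consider $X_n$ with $\alpha_1=1-\eta$, and $\alpha_j=\beta_j=1$ for $j\ge2$. Every one-round derivation of

$$\sum_{j=1}^nx_j\le1-\eta+\rho\eta\sum_{j=2}^ny_j \tag{15}$$

uses a factor of degree at least $n-1$. For $\rho=1$, this is (5) with $S=\{1\}$ and $T=\{1,\dots,n\}$.

*Proof.* Let $u_j$ be the $j$th unit vector. Put $p^1=(u_1,u_1)$, and $p^j=(u_j,u_1+u_j)$ for $j\ge2$. For $j\ge2$, both $p^j$ and $(1-\eta)p^1+\eta p^j$ belong to $P$. Define

$$E[g]=(1-\eta)g(p^1)+\eta\sum_{j\ge2}g(p^j).$$

Let $g$ be affine and nonnegative on $P$, and let $\Phi$ have degree at most $n-2$. Then $\Phi$ omits some $y_j$ with $j\ge2$, so $\Phi(p^1)=\Phi(p^j)$. It follows that $E[\Phi g]\ge0$. However, applying $E$ to the slack of (15) gives

$$-\eta(1-\eta)+(n-1)(\rho-1)\eta^2<0.\qquad\square$$

Next, the exponential dependence on $1/\varepsilon$ in Proposition 5(b) is necessary. We use the functional of Grigoriev (2001) and a restriction argument like that of Grigoriev, Hirsch, and Pasechnik (2002).

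**Proposition 7.** Let $n=3m$ with $m$ odd, and consider $X_n$ with all $\alpha_j=2$ and all $\beta_k=n$. For $0\le\varepsilon<1/n$, every one-round derivation of

$$\sum_jx_j\le\frac{n-1}2+(1+\varepsilon)\sum_jy_j \tag{16}$$

has at least $(3/2)^{n/6}$ factors. For $\varepsilon=0$, this is an extended flow cover inequality of Padberg, van Roy, and Wolsey (1985).

*Proof.* Suppose that there are fewer factors, and substitute $x=2y$. Divide the $y$-variables into $m$ triples. Independently and uniformly in each triple, set one variable to zero, set one to one, and leave one free.

A factor that involves more than $m/2$ triples remains nonzero with probability at most $(2/3)^{m/2}$. Hence, for some outcome, every remaining factor has degree at most $(m-1)/2$ in the $m$ free variables. Fix this outcome. All sums below are over the free variables.

Write $(\zeta)_i=\zeta(\zeta-1)\cdots(\zeta-i+1)$. Define a linear functional on multilinear polynomials by

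$$E\Big[\prod_{j\in J}y_j\Big]=\frac{(\zeta)_{|J|}}{(m)_{|J|}}.$$

For $\zeta=0,\dots,m$, this is the expectation over a uniformly chosen subset of size $\zeta$. Let $\Phi$ be a factor with $i$ terms $y_j$ and $k$ terms $1-y_j$, where $i+k\le(m+1)/2$. Then

$$E[\Phi]=\frac{(\zeta)_i(m-\zeta)_k}{(m)_{i+k}},$$

and, if $i+k\le(m-1)/2$, also $E[\Phi(\sum_jy_j-\zeta)]=0$. These identities hold for all real $\zeta$, since both sides are polynomials of degree at most $m$ that agree at $m+1$ points.

Take $\zeta=m/2$. Then $E[\Phi]\ge0$ for all factors of degree at most $(m+1)/2$. Points $y\in[0,1]^m$ with $\sum_jy_j=m/2$ correspond to points of $P$. By Farkas' lemma, each restricted $g_i$ is therefore a nonnegative combination of $1$, $y_j$ and $1-y_j$, plus a multiple of $\sum_jy_j-m/2$. Hence $E[\Phi_ig_i]\ge0$ for every $i$. But $E$ assigns the value $(\varepsilon n-1)/2<0$ to the slack of (16), a contradiction. □

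These results answer the question of Glover and Sherali as follows. On $X_n$, RLT generates the submodular family exactly with few products, while extended flow covers can require exponentially many products in one round. On every set (1), it generates all valid inequalities (4) in polynomially many steps, once the fixed-charge coefficients are multiplied by a fixed $1+\varepsilon$.

Our lower bounds concern one-round derivations only. We do not know whether sequential derivations can have length polynomial in both $n$ and $1/\varepsilon$, or whether the factor $\log n$ can be removed from the exponent in Proposition 5(b). Fixed charges on the aggregated flows in (1b) are not covered. The exponents in our bounds are large, and the practical value of the cuts (13) remains to be tested.

## References

Atamtürk, A., S. Küçükyavuz, and B. Tezel. (2017). "Path Cover and Path Pack Inequalities for the Capacitated Fixed-Charge Network Flow Problem." arXiv:1705.05920.

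Atamtürk, A. and J.C. Muñoz. (2004). "A Study of the Lot-Sizing Polytope." *Mathematical Programming* 99, 443–465.

Aubin, J.-P. and I. Ekeland. (1976). "Estimates of the Duality Gap in Nonconvex Optimization." *Mathematics of Operations Research* 1, 225–245.

Balas, E., S. Ceria, and G. Cornuéjols. (1993). "A Lift-and-Project Cutting Plane Algorithm for Mixed 0-1 Programs." *Mathematical Programming* 58, 295–324.

Barany, I., T.J. van Roy, and L.A. Wolsey. (1984). "Uncapacitated Lot-Sizing: The Convex Hull of Solutions." *Mathematical Programming Study* 22, 32–43.

Bazzi, A., S. Fiorini, S. Huang, and O. Svensson. (2016). "Small Extended Formulation for Knapsack Cover Inequalities from Monotone Circuits." arXiv:1609.03737.

Bienstock, D. and B. McClosky. (2012). "Tightening Simple Mixed-Integer Sets with Guaranteed Bounds." *Mathematical Programming* 133, 337–363.

Bienstock, D. and M. Zuckerberg. (2004). "Subset Algebra Lift Operators for 0-1 Integer Programming." *SIAM Journal on Optimization* 15, 63–95.

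Carnes, T. and D.B. Shmoys. (2015). "Primal-Dual Schema for Capacitated Covering Problems." *Mathematical Programming* 153, 289–308.

Carr, R.D., L.K. Fleischer, V.J. Leung, and C.A. Phillips. (2000). "Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems." In *Proceedings of SODA*, 106–115.

Dash, S. (2005). "Exponential Lower Bounds on the Lengths of Some Classes of Branch-and-Cut Proofs." *Mathematics of Operations Research* 30, 678–700.

Dey, S.S. and P. Shah. (2022). "Lower Bound on Size of Branch-and-Bound Trees for Solving Lot-Sizing Problem." *Operations Research Letters* 50, 430–433.

Faenza, Y., I. Malinović, M. Mastrolilli, and O. Svensson. (2018). "On Bounded Pitch Inequalities for the Min-Knapsack Polytope." arXiv:1801.08850.

Glover, F. and H.D. Sherali. (2005). "Some Classes of Valid Inequalities and Convex Hull Characterizations for Dynamic Fixed-Charge Problems under Nested Constraints." *Annals of Operations Research* 140, 215–233.

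Grigoriev, D. (2001). "Complexity of Positivstellensatz Proofs for the Knapsack." *Computational Complexity* 10, 139–154.

Grigoriev, D., E.A. Hirsch, and D.V. Pasechnik. (2002). "Complexity of Semialgebraic Proofs." *Moscow Mathematical Journal* 2, 647–679.

Kurpisz, A., S. Leppänen, and M. Mastrolilli. (2017). "On the Hardest Problem Formulations for the 0/1 Lasserre Hierarchy." *Mathematics of Operations Research* 42, 135–143.

Mastrolilli, M. (2017). "High Degree Sum of Squares Proofs, Bienstock-Zuckerberg Hierarchy and Chvátal-Gomory Cuts." arXiv:1709.07966.

Nemhauser, G.L. and L.A. Wolsey. (1981). "Maximizing Submodular Set Functions: Formulations and Analysis of Algorithms." *Annals of Discrete Mathematics* 11, 279–301.

Ng, C.T. and K. Nikodem. (1993). "On Approximately Convex Functions." *Proceedings of the American Mathematical Society* 118, 103–108.

Padberg, M.W., T.J. van Roy, and L.A. Wolsey. (1985). "Valid Linear Inequalities for Fixed Charge Problems." *Operations Research* 33, 842–861.

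Pelleriti, N. and S. Pokutta. (2026). "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence." arXiv:2612.35578.

Radzik, T. (1998). "Fractional Combinatorial Optimization." In *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 429–478.

Scarf, H. (1960). "The Optimality of (S, s) Policies in the Dynamic Inventory Problem." In *Mathematical Methods in the Social Sciences*, Stanford University Press, 196–202.

Sherali, H.D. and W.P. Adams. (1994). "A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems." *Discrete Applied Mathematics* 52, 83–106.

van Hoesel, C.P.M. and A.P.M. Wagelmans. (2001). "Fully Polynomial Approximation Schemes for Single-Item Capacitated Economic Lot-Sizing Problems." *Mathematics of Operations Research* 26, 339–357.

Wolsey, L.A. (1989). "Submodularity and Valid Inequalities in Capacitated Fixed Charge Networks." *Operations Research Letters* 8, 119–124.
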